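# Can the Target Network Keep Up? A Sharp Window for Replication in Function Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead-Replicate (LR) trains the target network to imitate the outputs of the online network instead of copying its weights. Imitation is a nonconvex problem, so we ask when the target network can keep up. Let $h$ and $S$ be the total step size spent per round on the online and the target network. We show that if $h\ll S\ll 1/h$, then over any finite training horizon the target network recovers the *weights* of the online network, and both follow the trajectory of temporal-difference (TD) learning. This holds for every architecture with a locally Lipschitz Jacobian, on-policy or off-policy, with no convexity, rank, width or identifiability assumption. Neither edge of the window can be improved in order. In particular, we give an on-policy problem with four states on which copying converges and LR converges inside the window, but with more imitation steps the target network is lost permanently.

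## 1 Introduction

Deep reinforcement learning usually computes its regression targets with a second network, which is refreshed by copying the online weights (Mnih et al., 2015) or by averaging them (Lillicrap et al., 2016). Asadi et al. (2024) observed that the two networks only need to represent the same function. Their Lookahead-Replicate algorithm therefore replaces the copy with a Replicate step, which runs gradient descent on the distance between the two networks' outputs.

This exchanges an operation that cannot fail for one that can. Fitting one network to another has spurious local minima, and the Jacobian may lose rank during training. On the other hand, the target network starts with the same weights as the online network, and the online network moves slowly. Can a network always follow its twin by watching only its outputs? And does it help to take more Replicate steps?

We show that it can, provided that the Replicate budget lies in a window. The reason is that the online network is itself trained by gradients, so it moves only slowly in directions that its outputs barely reveal. Inside the window, Replicate reproduces the online weights, even in an overparameterized network whose outputs do not determine them. As a consequence, LR converges whenever TD converges to a regular stable solution, however nonlinear the path to that solution is.

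The answer to the second question is negative. Discrete updates leave a small discrepancy between the two weight vectors that is invisible in the outputs. Near a singular point of the network, a very accurate Replicate step can amplify this discrepancy to constant size. Thus too many steps can break the very constraint that Replicate is meant to enforce.

## 2 Background

Consider a problem with $n$ states, reward vector $\mathcal R$, discount $\gamma\in(0,1)$ and transition matrix $P$. Terminal states are omitted, so $P$ may be substochastic. The value function $v^\pi$ is the fixed point of $\mathcal Tv=\mathcal R+\gamma Pv$. States are weighted by a distribution $d$, with $D=\operatorname{diag}(d)$ and $\|v\|_D^2=v^\top Dv$. We call $d$ *on-policy* if $d>0$ and $d^\top P\le d^\top$. This covers stationary and episodic visitation distributions. Unmarked norms are Euclidean or spectral.

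A network is a map $w\mapsto v_w\in\mathbb R^n$ on a finite-dimensional parameter space. For a target parameter $\theta$ and an online parameter $w$, Asadi et al. (2024) compare the solution sets
$$\mathcal F_{pair}=\{(\theta,w): v_w=\mathcal Tv_\theta,\ \theta=w\},\qquad \mathcal F_{value}=\{(\theta,w): v_w=\mathcal Tv_\theta,\ v_\theta=v_w\}.$$
LR searches the second set using the losses $H=\|v_w-\mathcal Tv_\theta\|_D^2$ and $G=\|v_\theta-v_w\|_D^2$. Write
$$f(w)=(2D)^{1/2}v_w,\qquad u(\theta,w)=(2D)^{1/2}(\mathcal Tv_\theta-v_w),$$
and let $J$ be the Jacobian of $f$. Round $t$ of LR has two phases.

- **Lookahead.** Starting from $w^t$, take $K_L$ steps $w\leftarrow w+\alpha J(w)^\top u(\theta^t,w)$ to obtain $w^{t+1}$.
- **Replicate.** Starting from $\theta^t$, take $K_R$ steps $\theta\leftarrow\theta-\beta J(\theta)^\top\big(f(\theta)-f(w^{t+1})\big)$ to obtain $\theta^{t+1}$.

These are exact gradient steps on $H$ and $G$, as in the original analysis.

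## 3 Revisiting the Replicate Step

We measure the two phases by their budgets
$$h=\alpha K_L,\qquad S=\beta K_R .$$

**Assumption 3.1.** The map $w\mapsto v_w$ has a locally Lipschitz Jacobian, and $\theta^0=w^0$.

This assumption is in force throughout. It allows networks of any depth and width with smooth activations.

If Replicate were replaced by a copy, then as $h\to0$ both networks would follow the *TD flow*
$$\dot{\bar w}=J(\bar w)^\top u(\bar w,\bar w),\qquad \bar w(0)=w^0 .$$
Fix a horizon $T$ such that this flow exists on $[0,T]$. Let $\mathcal B$ be a closed ball containing every point within distance $1$ of its path, and let $B>0$ bound $\|J\|$ on $\mathcal B$. Define the tracking error
$$\mathcal E=\max_{0\le t\le T/h}\Big(\|\theta^t-w^t\|+\|w^t-\bar w(th)\|\Big).$$

Slow motion of the online network is not enough for tracking. Take one state and $v_w=w^3-3w$, and move $w$ by hand from $2$ to $-3$. A target network that follows by gradient flow cannot cross the critical point $\theta=1$. Its output stays at least $-2$ while the online output falls to $-18$. Any positive result must therefore use the way the online network is trained.

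It must also give Replicate a much larger budget than Lookahead.

**Claim 1.** *Suppose $\bar w(T)\ne w^0$. For every $M$ there is $\epsilon>0$ such that $\mathcal E\ge\epsilon$ whenever $h$ is small enough and $S\le Mh$.*

To see this, assume $\mathcal E\le1/4$. Then $\|\theta^t-w^{t+1}\|\le\mathcal E+Ch$ for a constant $C$. A Replicate step in $\mathcal B$ has length at most $\beta B^2\|\theta-w^{t+1}\|$. For small $h$, one round therefore moves $\theta$ by at most
$$(e^{SB^2}-1)(\mathcal E+Ch)\le 2MB^2h(\mathcal E+Ch).$$
Summing over rounds gives $\|\bar w(T)-w^0\|\le(1+2MB^2T)(\mathcal E+Ch)$, which proves the claim.

## 4 The Replication Window

Claim 1 suggests taking $S$ as large as possible. We first show that this can fail, and then identify the budgets that always work.

### 4.1 An Illustrative Example

There are four states and all rewards are zero, so $v^\pi=0$. An episode starts uniformly in $\{s_1,s_2,s_4\}$. State $s_4$ leads to $s_3$, and the other three states end the episode. The on-policy distribution is uniform.

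The network has parameters $(x,y,z,b)$, initialized at $(3,0,0,0)$. Its outputs are $v=\sqrt2 f$, where, in complex notation for the first two,
$$f_1+\mathrm if_2=(x+\mathrm i\,ye^{-z})\,e^{\mathrm i\varphi(x)},\qquad f_3=g(c(x),z),\qquad f_4=b .$$
Here
$$\varphi(x)=(x-2)_+^2,\qquad g(c,z)=\frac{c^2z(z+c)}{z^2+c^2},\qquad g(0,0)=0 .$$
The function $c$ switches on gently as $x$ falls below $1$. Given numbers $a_j\ge0$ with $\sum_{j\ge1}a_j\le1/2$, we set
$$c(x)=\Lambda^{-1}\big((1-x)_+\big),\qquad \Lambda(c)=2\sqrt c+\sum_{j\ge1}a_j\big(1-(1+2^jc)^{-2}\big).$$
Appendix C checks Assumption 3.1.

The online network keeps $y=z=0$ and lets $x$ decay to zero. With a copied or averaged target, $b$ also stays at zero, so the values converge to $v^\pi$ for every $\alpha\in(0,1)$ and every update period.

A replicated target behaves differently. While $x>2$, it makes a small excursion in $y$ in each round, and these excursions build up an offset $z$ of order $h$. The offset is harmless until $x$ falls below $1$. At that point a ridge of the Replicate loss emerges from $z=0$ and travels outward. If Replicate is accurate enough, the target network is pushed ahead of the ridge and never returns.

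**Theorem 4.1.** *For every sufficiently small $\beta>0$ there are $h_0>0$ and $C_0\ge1$ with the following property. Suppose that $h\le h_0$, that $2^{-j}\le h<2^{1-j}$, and that $a_jhS\ge C_0$. Then in the example, for all $t\ge5/h$,*
$$\|\theta^t-w^t\|\ge\tfrac15,\qquad v_{\theta^t}(s_3)-v_{w^t}(s_3)\ge\tfrac1{1200}.$$
*Moreover $\liminf_{t\to\infty}v_{w^t}(s_4)\ge\gamma/1200$, although $v^\pi(s_4)=0$.*

The proof is in Appendix C. The errors do not shrink as $h\to0$ or as $K_R\to\infty$.

### 4.2 Convergence Analysis

The failure above requires $hS$ to be large, and the failure in Claim 1 requires $S/h$ to be bounded. Our main result is that there is no other obstruction.

**Theorem 4.2.** *Let $\beta\le1/(2B^2)$. For every $\epsilon\in(0,1]$ there is $M\ge1$ such that*
$$Mh\le S\le\frac1{Mh}\tag{1}$$
*implies*
$$\mathcal E\le\epsilon\sqrt{h/S}.$$
*The constant $M$ depends on the problem, the network, $w^0$, $T$ and $\epsilon$, but not on $\alpha,\beta,K_L,K_R$.*

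The proof is in Appendix A. The rank of $J$ may change arbitrarily along the path. The distribution $d$ may be off-policy and may vanish on some states. Since the conclusion concerns weights, the two networks nearly agree even on states that Replicate never sees.

The proof uses only that $u$ is locally Lipschitz. It therefore also covers action values with the Bellman optimality operator. It covers a separate Replicate distribution whose support contains that of $d$, as in the all-action variant of LR: define $f$ with the Replicate weights and rescale the coordinates of $u$. Remark A.3 treats the cross-entropy Replicate loss.

We can now pass to an infinite horizon. For $d>0$, let $Q=I-\gamma D^{1/2}PD^{-1/2}$.

**Corollary 4.3.** *Let $d>0$. Suppose that the TD flow converges to a point $w^\star$ at which $J$ has rank $n$, and that all eigenvalues of $J(w^\star)J(w^\star)^\top Q$ have positive real part. The eigenvalue condition is automatic on-policy. Choose $\mathcal B$ for the whole path, and let $\beta\le1/(2B^2)$. Then for every $\epsilon>0$ there is $M$ such that, under (1), LR converges to a pair in $\mathcal F_{value}$ whose two components are within $\epsilon$ of $w^\star$.*

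The proof is in Appendix B. Rank is required only at the limit. The corollary also locates the solution that LR selects in the window: it is close to the point $(w^\star,w^\star)$ of $\mathcal F_{pair}$.

**Corollary 4.4.** *Fix a sufficiently small $\beta$.*

1. *In the example with $a_j=1/(4j^2)$, there is $M$ such that, for all small $h$, the online values converge to $v^\pi$ if $Mh\le S\le1/(Mh)$, and fail to do so if $S\ge Mh^{-1}\log^2(1/h)$.*
2. *If $\omega(h)\to\infty$ as $h\to0$, however slowly, then Theorem 4.2 becomes false when its upper limit is replaced by $\omega(h)/(Mh)$.*

*Proof.* In the example, the TD flow is $(3e^{-\tau},0,0,0)$ at time $\tau$, and $J(0)=\operatorname{diag}(1,1,c(0),1)$ is invertible. Part 1 follows from Corollary 4.3 and Theorem 4.1.

For part 2, choose $j_1<j_2<\cdots$ with $\omega(2^{-j_i})\ge4^i$. Set $a_{j_i}=2^{-i-1}$ and all other $a_j=0$. Take $h=2^{-j_i}$ and the least $K_R$ with $a_{j_i}hS\ge C_0$. Then $S/h\to\infty$ and $hS=O(2^i)=o(\omega(h))$. Yet Theorem 4.1 gives $\mathcal E\ge1/5$ for $T=5$ and all large $i$. ∎

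## 5 Related Work

The closest work is Asadi et al. (2024), who introduce LR and analyze it when $H$ is $F_w$-strongly convex in $w$ and $v$ is $\kappa_1$-Lipschitz. Strong convexity excludes redundant and singular parameterizations. Their additional hypothesis $F_w>7\kappa_1^2$ cannot hold when $\mathcal F_{value}$ is nonempty, because at a solution
$$\tfrac{F_w}2\|w-w^\star\|^2\le H(\theta^\star,w)\le\kappa_1^2\|w-w^\star\|^2 .$$
We do not use their theorem. They also report that an intermediate $K_R$ works best on Atari. Corollary 4.4 proves a dependence of that shape, but their experiments lie outside our assumptions, and we do not claim that the cause is the same.

Copied and averaged targets are analyzed by Lee and He (2019), Fellows et al. (2023) and Lee (2026), among others. The tracking question does not arise there, since the target network reads the weights. Nonlinear TD itself may diverge (Tsitsiklis and Van Roy, 1997), which is why Corollary 4.3 assumes that the TD flow converges.

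In distillation, Phuong and Lampert (2019) identify the weights learned by linear students. Cloud et al. (2025) show that, from a shared initialization, one small imitation step is nonnegatively aligned with one small step of the teacher. Theorem 4.2 recovers the teacher's weights along an entire nonlinear trajectory, when the imitation data cover the training data.

In time-varying nonconvex optimization, Fattahi et al. (2019) and Ding et al. (2019) observed that inertia can keep an algorithm off spurious trajectories, so the idea that less accurate tracking can help is not ours. The tracking guarantees of Ding et al. assume uniformly nondegenerate minimizers that never cross. We allow both degeneracy and crossings. Borisevich (2026) exhibits a gradient estimator that stalls at a singularity, and passes it by a continuation method instead.

Finally, Replicate is a nonlinear Landweber iteration, whose classical analysis needs a tangential cone condition (Hanke et al., 1995). We use instead that the online velocity lies in the range of $J^\top$. This is a source condition, and using one to absorb a quadratic remainder goes back to Engl et al. (1989), under a smallness assumption that we do not need. Matching the gain of a tracking model to its sampling step is a theme of dynamical inversion (Osipov and Kryazhimskii, 1995).

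## 6 Conclusion

A target network can follow a gradient-trained twin through an arbitrary smooth nonconvex landscape by watching its outputs. The budgets that guarantee this for all networks are $h\ll S\ll1/h$. Below this window the target lags. Inside it, replication approximates copying. Above it, replication can fail permanently on problems that copying solves.

## 7 Future Work

Our results concern exact gradient steps and networks with a locally Lipschitz Jacobian. They do not cover ReLU kinks, minibatch noise, or separate Adam states for the two networks. The constant $M$ depends on the trajectory and may be large. We also do not know whether additional smoothness, such as analyticity, moves the upper edge of the window.

## Appendix A: Proof of Theorem 4.2

We first study a linear model of the lag $\theta-w$, and then show that the true error is at most a constant multiple of the model's error plus $h$.

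Let $N=\lfloor T/h\rfloor$. Given matrices $J_t$ with $n$ rows and $\|J_t\|\le B$, and inputs $u_t\in\mathbb R^n$ for $0\le t<N$, define
$$\ell^0=0,\quad \ell^{t,0}=\ell^t-hJ_t^\top u_t,\quad \ell^{t,k+1}=(I-\beta J_t^\top J_t)\ell^{t,k},\quad \ell^{t+1}=\ell^{t,K_R}.\tag{2}$$

**Lemma A.1.** *Let $U^2=\sum_{t<N}h\|u_t\|^2$. Then*
$$\max_{t\le N}\|\ell^t\|\le U\sqrt{h/S},\qquad \sum_{t<N}\sum_{k<K_R}\beta\|J_t\ell^{t,k}\|\le2U\sqrt{nT}.$$

*Proof.* Fix a round and a singular value $\sigma>0$ of $J_t$. Let $a$, $b$ and $a'$ be the components of $\ell^t$, $\ell^{t,0}$ and $\ell^{t+1}$ along the right singular vector. Let $\upsilon$ be the component of $u_t$ along the left singular vector. With $m=(1-\beta\sigma^2)^{K_R}\in(0,1)$, we have $b=a-h\sigma\upsilon$ and $a'=mb$. Put
$$y=\frac{(1-m)b}{h\sigma},\qquad x=y+\upsilon .$$
Then $a-a'=h\sigma x$ and $a'=mh\sigma y/(1-m)$. Using $2x\upsilon\le x^2+\upsilon^2$,
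$$a^2-a'^2=\frac{h^2\sigma^2}{1-m}\big((1+m)x^2-2mx\upsilon\big)\ge\frac{h^2\sigma^2}{1-m}\big(x^2-m\upsilon^2\big).$$
Bernoulli's inequality gives $1-m\le S\sigma^2\le m^{-1}-1$. Hence $a^2-a'^2\ge(h^2/S)(x^2-\upsilon^2)$.

Collect the numbers $x$ and $y$ into vectors $x_t$ and $y_t$, each with at most $n$ entries. The component of $\ell$ in $\ker J_t$ does not change during the round, so
$$\|\ell^{t+1}\|^2-\|\ell^t\|^2\le\frac{h^2}S\big(\|u_t\|^2-\|x_t\|^2\big).$$
Summing proves the first bound, and also gives $\sum_th\|x_t\|^2\le U^2$.

In each singular direction, $\sum_{k<K_R}\beta\sigma(1-\beta\sigma^2)^k|b|=h|y|$. Therefore
$$\sum_{k<K_R}\beta\|J_t\ell^{t,k}\|\le h\|y_t\|_1\le h\sqrt n\,\big(\|x_t\|+\|u_t\|\big).$$
Summing over $t$ and applying Cauchy–Schwarz proves the second bound. ∎

Along the TD flow, the first bound can be improved by any constant factor. Write $\bar J(\tau)=J(\bar w(\tau))$ and $\bar u(\tau)=u(\bar w(\tau),\bar w(\tau))$. Both are Lipschitz on $[0,T]$.

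**Lemma A.2.** *For every $\epsilon'>0$ there is $M$ with the following property. Under (1), one can choose $\tau_t\in[th,(t+1)h]$ so that (2), with $J_t=\bar J(\tau_t)$ and $u_t=\bar u(\tau_t)$, satisfies*
$$\eta:=h+\max_{t,k}\|\ell^{t,k}\|\le\epsilon'\sqrt{h/S}.$$

*Proof.* Let $A=\bar J^\top\bar J$, and let $\Pi$ be the orthogonal projector onto the range of $\bar J$. For $\mu>0$ define the following functions of $\tau$:
$$q=(A+\mu I)^{-1}\bar J^\top\bar u,\qquad e=\Pi\bar u-\bar Jq .$$
Then $\bar J^\top\bar u=Aq+\bar J^\top e$, and $q$ is Lipschitz. Along a left singular vector with $\sigma>0$, the component of $e$ is $\mu/(\sigma^2+\mu)$ times that of $\bar u$. Thus $\|e\|\le\|\bar u\|$, and $e\to0$ pointwise as $\mu\to0$.

By dominated convergence, we can fix $\mu$ with $\int_0^T\|e\|^2\le\epsilon'^2/4$. Choose each $\tau_t$ so that $\|e(\tau_t)\|^2$ is at most its average over $[th,(t+1)h]$.

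By linearity, $\ell$ is the sum of the responses of (2) to the inputs $e(\tau_t)$ and $J_tq(\tau_t)$. By Lemma A.1, the first response has norm at most $\frac{\epsilon'}2\sqrt{h/S}$ at the end of each round.

Write $A_t=A(\tau_t)$, $q_t=q(\tau_t)$ and $R_t=(I-\beta A_t)^{K_R}$. The second response obeys $\tilde\ell^{t+1}=R_t(\tilde\ell^t-hA_tq_t)$. On $[0,B^2]$ define
$$\psi(\lambda)=K_R\Big/\sum_{k=1}^{K_R}(1-\beta\lambda)^{-k}.$$
Since $\beta\lambda\le1/2$, we have $0<\psi\le1$ and $|\psi'|\le2S$. Put $p_t=(h/S)\psi(A_t)q_t$. Summing the geometric series shows that $(I-R_t)p_t=hR_tA_tq_t$. Hence
$$\tilde\ell^{t+1}+p_t=R_t(\tilde\ell^t+p_t).$$
As $\|R_t\|\le1$, it follows that
$$\max_t\|\tilde\ell^t\|\le2\max_t\|p_t\|+\sum_t\|p_{t+1}-p_t\| .$$

For symmetric matrices $A,A'$ with spectra in $[0,B^2]$, we have $\|\psi(A)-\psi(A')\|_F\le2S\|A-A'\|_F$. Indeed, if $(\lambda,\xi)$ and $(\lambda',\xi')$ are eigenpairs of $A$ and $A'$, then
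$$\xi^\top(\psi(A)-\psi(A'))\xi'=(\psi(\lambda)-\psi(\lambda'))\,\xi^\top\xi',\qquad \xi^\top(A-A')\xi'=(\lambda-\lambda')\,\xi^\top\xi' .$$
Since $A$ and $q$ are Lipschitz in $\tau$, we obtain $\max_t\|\tilde\ell^t\|\le C_\mu(h/S)(1+S)$.

Finally, $\|\ell^{t,k}\|\le\|\ell^t\|+hB\|u_t\|$. After enlarging $C_\mu$,
$$\eta\le\tfrac{\epsilon'}2\sqrt{h/S}+C_\mu\,(h/S+h).$$
Under (1), both $h/S$ and $h$ are at most $M^{-1/2}\sqrt{h/S}$. Taking $M$ large finishes the proof. ∎

**Proof of Theorem 4.2.** Use the linear model of Lemma A.2, with $\epsilon'$ to be chosen at the end. Constants $C$ below do not depend on $\epsilon'$, $M$, the points $\tau_t$ or the hyperparameters.

At the start of round $t$, and at the $k$-th Replicate iterate $\theta^{t,k}$, define
$$r^t=\theta^t-w^t-\ell^t,\qquad r^{t,k}=\theta^{t,k}-w^{t+1}-\ell^{t,k}.$$
At each of these moments let
$$\rho=\big(\|r\|^2+\|w-\bar w\|^2+\eta^2\big)^{1/2},$$
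where $w-\bar w$ means $w^t-\bar w(th)$ and $w^{t+1}-\bar w((t+1)h)$, respectively. Initially $\rho=\eta$.

We bound the growth of $\rho$ over one move, assuming that currently $\rho^2\le h/S$. Since $h\le\rho$, both networks are then within $C\rho\le CM^{-1/2}$ of $\bar w(\tau_t)$. For large $M$ they lie well inside $\mathcal B$.

*A Lookahead phase.* All inner iterates stay within $Ch$ of $w^t$. The map $(\theta,w)\mapsto J(w)^\top u(\theta,w)$ is Lipschitz on $\mathcal B\times\mathcal B$, so
$$\|w^{t+1}-w^t-hJ_t^\top u_t\|\le Ch\rho,\qquad \|\bar w((t+1)h)-\bar w(th)-hJ_t^\top u_t\|\le Ch^2 .$$
Thus $r$ and $w-\bar w$ each change by at most $Ch\rho$, and $\rho$ grows by a factor of at most $1+Ch$.

*A Replicate step.* We drop superscripts, so that $\theta-w=\ell+r$. Since $J$ is Lipschitz,
$$J(\theta)=J_t+E,\qquad f(\theta)-f(w)=J_t(\ell+r)+\nu,\qquad \|E\|\le C\rho,\quad\|\nu\|\le C\rho^2.\tag{3}$$
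Put $\xi=J_tr+\nu$. Subtracting (2) from the Replicate update gives
$$r^+=r-\beta(J_t+E)^\top\xi-\beta E^\top J_t\ell .$$
We have $(J_t+E)r=\xi+Er-\nu$ and $\beta\|J_t+E\|^2\le1$. Therefore
$$\begin{aligned}\|r-\beta(J_t+E)^\top\xi\|^2&\le\|r\|^2-\beta\|\xi\|^2-2\beta\langle Er-\nu,\xi\rangle\\&\le\|r\|^2+\beta\|Er-\nu\|^2\\&\le\|r\|^2+C\beta\rho^4 .\end{aligned}$$
The remaining term of $r^+$ has norm at most $C\beta\rho\|J_t\ell\|$. Using $\rho^2\le h/S$, we get
$$\rho^+\le\rho\,\big(1+C\beta h/S+C\beta\|J_t\ell^{t,k}\|\big).$$

*Combining the moves.* There are $N$ Lookahead phases and $NK_R$ Replicate steps, and $NK_R\,\beta h/S=Nh\le T$. By Lemma A.1, the product of all growth factors is at most
$$C_1=\exp\Big(2CT+2CT\sqrt n\,\max_\tau\|\bar u(\tau)\|\Big).$$
Choose $\epsilon'=\epsilon/(2C_1)$. By induction over the moves, $\rho\le C_1\eta\le\frac\epsilon2\sqrt{h/S}$ throughout, so the assumption $\rho^2\le h/S$ is never violated. Finally $\mathcal E\le\sqrt3\max\rho\le\epsilon\sqrt{h/S}$. ∎

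**Remark A.3.** Suppose that the Replicate gradient is $J(\theta)^\top\big(\nabla\Psi(f(\theta))-\nabla\Psi(f(w))\big)$, where $\Psi$ is smooth with positive definite Hessian. Cross-entropy with the online distribution as label has this form, with $f$ the logits relative to a reference atom on the states of positive weight. Put $W(\tau)=\nabla^2\Psi(f(\bar w(\tau)))^{1/2}$, and replace $(\bar J,\bar u)$ by $(W\bar J,W^{-1}\bar u)$. The TD velocity is unchanged. The gradient again equals $(J_t+E)^\top(J_t(\ell+r)+\nu)$ with the bounds in (3). The proof therefore applies after enlarging $B$ by the factor $\max(1,\max_\tau\|W(\tau)\|)$.

## Appendix B: Proof of Corollary 4.3

The limit $w^\star$ is an equilibrium and $J(w^\star)^\top$ is injective, so $v_{w^\star}=v^\pi$. Let $\mathcal K=J(w^\star)J(w^\star)^\top$, with least eigenvalue $2\lambda>0$. On-policy, Jensen's inequality gives $\|D^{1/2}PD^{-1/2}\|\le1$. Then $Q+Q^\top\succ0$, so the eigenvalues of $\mathcal KQ$ have positive real part, as stated.

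By Lyapunov's theorem, there are a norm $|\cdot|_*$ and $a>0$ such that $|(I-h\mathcal KQ)p|_*\le(1-3ah)|p|_*$ for small $h$. Define
$$p^t=f(w^t)-f(w^\star),\qquad e^t=f(\theta^t)-f(w^t),\qquad e^{t,k}=f(\theta^{t,k})-f(w^{t+1}).$$
Then $u(\theta^t,w^t)=-Qp^t+(I-Q)e^t$. The following estimates hold while both networks remain within a small fixed distance $\varrho$ of $w^\star$.

Lookahead moves $w$ by $O(h(\|p^t\|+\|e^t\|))$, and
$$p^{t+1}=p^t+h\mathcal Ku(\theta^t,w^t)+O\big(h(\varrho+h)(\|p^t\|+\|e^t\|)\big).$$
For small $\varrho$ and $h$, there is thus a constant $C_2$ with
$$|p^{t+1}|_*\le(1-2ah)|p^t|_*+C_2h\|e^t\|,\qquad \|e^{t,0}\|\le\|e^t\|+C_2h\big(|p^t|_*+\|e^t\|\big).\tag{4}$$
A Replicate step gives $e^{t,k+1}=(I-\beta\mathcal K+O(\beta\varrho))e^{t,k}$, so $\|e^{t,k+1}\|\le(1-\beta\lambda)\|e^{t,k}\|$.

Put $Y_t=|p^t|_*+(a/C_2)\|e^t\|$. Then
$$Y_{t+1}\le(1-ah)|p^t|_*+\frac a{C_2}\Big(\frac{C_2^2h}a+e^{-\lambda S}(1+C_2h)\Big)\|e^t\| .$$
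Condition (1) gives $Mh\le\min(S,1)$, so $1-e^{-\lambda S}\ge\frac12\min(\lambda,1)Mh$. For large $M$ we conclude that $Y_{t+1}\le(1-ah)Y_t$.

Starting from a round $t_0$, the total distance traveled by $w$ is at most $C\sum_{t\ge t_0}hY_t\le CY_{t_0}/a$. A Replicate step has length at most
$$\beta B\|e^{t,k}\|\le(B/\lambda)\big(\|e^{t,k}\|-\|e^{t,k+1}\|\big).$$
Telescoping and using (4), the total distance traveled by $\theta$ is also $O(Y_{t_0})$.

So if both networks are sufficiently close to $w^\star$ at round $t_0$, they stay within $\min(\varrho,\epsilon)$ of it and converge, with $Y_t\to0$. The required closeness does not depend on the hyperparameters. Theorem 4.2, applied with a large $T$, provides such a round. ∎

## Appendix C: Details of the Illustrative Example

**Regularity.** We have
$$\Lambda'(c)=c^{-1/2}+\sum_j2^{j+1}a_j(1+2^jc)^{-3},\qquad |\Lambda''(c)|\le3\Lambda'(c)/c .$$
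Let $V=1/\Lambda'$. This function is increasing and $V(c)\le\sqrt c$. For $x<1$ we have $c'=-V(c)$ and $|c''|\le3V(c)^2/c\le3$. Since $c'\to0$ as $x\uparrow1$, the derivative $c'$ is Lipschitz on $\mathbb R$. From $\Lambda(c(0))=1$ we get
$$\tfrac1{16}\le c(0)\le\tfrac14,\qquad -\tfrac12\le c'(x)\le0\quad\text{for }x\ge0 .$$
The function $g$ is homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz. Assumption 3.1 follows.

For $c>0$, write $g=c^2\phi(\zeta)$ with $\zeta=z/c$ and $\phi(\zeta)=(\zeta^2+\zeta)/(\zeta^2+1)$. For $\zeta\ge3$,
$$1\le\phi\le\tfrac65,\qquad 0<-\phi'=\frac{\zeta^2-2\zeta-1}{(1+\zeta^2)^2}\le\zeta^{-2}.$$
Consequently, when $z\ge3c$,
$$0\le g\,\partial_cg=c^3\phi\,(2\phi-\zeta\phi')\le4c^3,\qquad -g\,\partial_zg=c^3\phi\,|\phi'|\ge0.\tag{5}$$
Both products vanish when $c=0$.

**Proof of Theorem 4.1.** We fix a small $\beta$ and take $h$ small in terms of $\beta$. The hypothesis gives $S\ge1/h$.

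*The online network.* The Lookahead loss is
$$H=\tfrac12\big(x^2+y^2e^{-2z}+f_3(w)^2+(b-\gamma f_3(\theta))^2\big).$$
Since $g(c,0)=0$, we have $w^t=(X_t,0,0,b_t)$, where
$$X_t=3\lambda^t,\qquad b_{t+1}=\lambda b_t+(1-\lambda)\gamma f_3(\theta^t),\qquad \lambda=(1-\alpha)^{K_L}\in[1-h,e^{-h}].\tag{6}$$

From now on $(x,y,z)$ are the coordinates of the target network. Its coordinate $b$ does not affect them. In a given round, let $X^-$ and $X$ be the online first coordinate before and after Lookahead. Then $\Delta=X^--X$ lies in $[hX^-/2,\,3h]$.

*Stage 1: rounds with $X\ge3/2$.* Put $p=(x-X,y)$. We show inductively that $\|p\|\le4h$ and $|z|\le1$ throughout this stage, and that every round ends with $\|p\|\le h^2$.

Under these bounds $x>1$, so $f_3$ vanishes near the current point. Expanding $(f_1,f_2)$ at $p=0$ gives
$$\nabla_pG=L^\top Lp+O(\|p\|^2),\qquad L=\begin{pmatrix}1&0\\X\varphi'(X)&e^{-z}\end{pmatrix}.$$
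These matrices lie in a compact set of invertible matrices. For small $\beta$ and $h$, each step therefore satisfies $\|p^+\|\le(1-\beta\lambda_0)\|p\|$, with an absolute constant $\lambda_0>0$. A round starts at $p=(\Delta,0)+O(h^2)$, of norm at most $4h$. It ends with $\|p\|\le4he^{-\lambda_0S}\le h^2$.

The loss depends on $y$ and $z$ only through $ye^{-z}$, so $\partial_zG=-y\,\partial_yG$. Hence $z^+-z=-y(y^+-y)$, which yields the exact identity
$$z+\tfrac12y^2=\tfrac12\sum_{\text{past steps}}(y^+-y)^2.\tag{7}$$
By the geometric decay of $p$, each round contributes $O(h^2)$ to the sum. There are at most $2/h$ rounds in this stage, so $|z|=O(h)$. This closes the induction.

At least $\lfloor1/(6h)\rfloor$ rounds have $X\ge5/2$. In each of them $X\varphi'(X)\ge5/2$ and $\Delta\ge h$, so the first Replicate step has
$$|y^+-y|=\beta e^{-z}X\varphi'(X)\Delta+O(h^2)\ge\beta h/2 .$$
By (7), Stage 1 ends with $z\ge\kappa h$, where $\kappa=\beta^2/50$.

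*Stage 2: rounds with $X<3/2$.* We claim that every Replicate phase of this stage begins with
$$0\le x-X<\tfrac12,\qquad z\ge\max\{\kappa h,\,4c(X^-)\}.\tag{8}$$
This holds for the first phase by Stage 1, because $c(X^-)=0$ and $\Delta>h^2$. Assume (8) for some phase, and put $\bar c=c(X)$.

We first check that $z\ge3\bar c$ at the start. This is immediate if $4\bar c\le\kappa h$. Otherwise, for small $h$,
$$\bar c-c(X^-)\le3hV(\bar c)\le3h\sqrt{\bar c}\le\bar c/4,\tag{9}$$
so $z\ge4c(X^-)\ge3\bar c$.

As long as $0\le x-X<1/2$ and $z\ge3\bar c$, we have $x<2$ and $c(x)\le\bar c$. The loss is then $G=\frac12\big((x-X)^2+y^2e^{-2z}+g^2\big)$, and (5) gives
$$\begin{aligned}x^+-X&=(1-\beta)(x-X)+\beta\xi,\qquad \xi=-g\,\partial_cg\,c'(x)\in[0,2\bar c^3],\\ z^+-z&=\beta y^2e^{-2z}-\beta g\,\partial_zg\ \ge\ -\beta g\,\partial_zg\ \ge\ 0 .\end{aligned}$$
Since $2\bar c^3\le1/32$, both conditions persist, and $z$ never decreases. After at least $K_R/2$ steps,
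$$x-X\le e^{-S/2}+2\bar c^3\le h^2+2\bar c^3.\tag{10}$$
The next Lookahead lowers $X$ by at most $3h$, so the first part of (8) holds in the next round.

It remains to show that the phase ends with $z\ge4\bar c$. We may assume $4\bar c>\kappa h$. By (10), throughout the second half of the phase,
$$c(x)\ge\bar c-\bar c^3-h^2/2\ge\bar c/2.\tag{11}$$
Suppose that $z$ stays below $4\bar c$. Then $z/c(x)\in[3,8]$ during at least $K_R/3$ steps. On that interval $\phi|\phi'|$ has a positive minimum. By (5), $z$ therefore gains at least $\kappa'S\bar c^3$, for an absolute constant $\kappa'>0$.

On the other hand, (8) and (9) bound the initial deficit $4\bar c-z$ by
$$12hV(\bar c)\le12h\,\frac{(1+2^j\bar c)^3}{2^{j+1}a_j}\le\frac{C_\beta\,\bar c^3}{a_jh},$$
where we used $2^j\bar c\ge\kappa/4$ and $2^j<2/h$. If $C_0>C_\beta/\kappa'$, the gain exceeds the deficit, which is a contradiction. This proves (8) for every round.

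*Conclusion.* For $t\ge5/h$ we have $X_t\le3e^{-5}<1/40$, so $c(X_t)\ge\frac1{16}-\frac1{80}=\frac1{20}$. The target network then has $z\ge4c(X_t)\ge1/5$, while the online network has $z=0$. By (11) and $\phi\ge1$,
$$v_{\theta^t}(s_3)=\sqrt2\,g\ge\sqrt2/1600>1/1200,$$
while $v_{w^t}(s_3)=0$. The recursion (6) for $b_t$ gives the bound at $s_4$. ∎
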